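\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\bO}{\bm{\Omega}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\hQ}{\hat{\bm{Q}}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bph}{\bm{\varphi}}
\newcommand{\bps}{\bm{\psi}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\title{Learning the Spectrum and the Small Correlations of Totally Positive Gaussian Models Without Weak Edges From $p^{o(1)}$ Samples}
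\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation, to relative accuracy, of a $p$-variate Gaussian graphical model whose precision matrix is positive definite with non-positive off-diagonal elements (total positivity). We assume that every nonzero partial correlation is at least a known $\kappa$. The graph is unknown, the condition number is unrestricted, and no Laplacian structure is assumed. For fixed $\kappa$, $\eps$ and $c$, we give a polynomial-time algorithm that uses $p^{o(1)}$ samples and, with high probability, estimates to relative error $\eps$ all $p$ eigenvalues, the covariance matrix in operator norm, and every correlation larger than $p^{-c}$. Such correlations and eigenvalues can lie far below the sampling noise level. The estimated precision matrix approximates the true one in the positive semi-definite order after each variable is rescaled by an unknown factor close to one. We show that removing this rescaling requires a number of samples linear in $p$ in the worst case, on every connected graph. The guarantees are of asymptotic interest, as the constants are large.
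\end{abstract}

\section{Introduction} \label{intro}

A Gaussian graphical model describes a random vector $\bm{x}\in\mathbb{R}^p$ through its precision matrix $\bO=\bS^{-1}$, whose nonzero off-diagonal elements are the edges of a graph. The model is totally positive ($\mathrm{MTP}_2$, or attractive) when $\Omega_{ij}\le 0$ for all $i\ne j$ \cite{Karlin1983,Slawski2015,Lauritzen2019}. Graph Laplacians have this sign pattern, and much of the graph learning literature takes $\bO$ to be a Laplacian or a Laplacian plus a diagonal matrix \cite{Egilmez2017,Ying2020}.

Tugnait \cite{Tugnait2021} proposed to impose the sign pattern alone, and to build a Laplacian afterwards from the estimated off-diagonal elements. The user then need not know what kind of Laplacian, if any, generated the data. His analysis requires the eigenvalues of $\bO$ to stay between two positive constants, and it requires more samples than variables.

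Embedding, clustering and smoothing on a learned graph depend on the small eigenvalues and on dependence between distant nodes. In Laplacian-like models these quantities are often as small as a negative power of $p$, whereas each element of $\bO$ is estimated from $n$ samples with an error of order $n^{-1/2}$. For an exact combinatorial Laplacian this does no harm to the eigenvalues, because the edge weights determine the diagonal. Once that structure is dropped, the diagonal is free, and a change in it that is too small to detect at any single node can alter the bottom of the spectrum by a large factor. We ask whether the large-scale structure can nevertheless be learned from few samples.

\subsection{Our Contributions}
We show that it can. Let $\bO\succ\bm{0}$ be totally positive, with every nonzero partial correlation at least a known $\kappa$. For fixed $\kappa$, $\eps$ and $c$, our algorithm uses
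\[
 n=\exp\big({\cal O}\big((\ln p)^{2/3}(\ln\ln p)^{1/3}\big)\big)=p^{o(1)}
\]
samples and, with high probability, estimates to relative error $\eps$ every eigenvalue of $\bO$, the matrix $\bS$ in operator norm, and every correlation above $p^{-c}$ (Theorem 2). Nothing is assumed about eigenvalues, incoherence, diagonal dominance or the geometry of the graph. By comparison, a sample correlation needs $p^{2c}$ observations to resolve a value of $p^{-c}$.

The condition on $\kappa$ serves only to estimate the edge weights. Given sufficiently accurate weights, the same conclusions hold for every positive definite totally positive model, sparse or dense (Theorem 1). The estimate $\hat\bO$ approximates $\bO$ in the positive semi-definite order up to a diagonal rescaling close to the identity. Without that rescaling, order $p/\eps^2$ samples are necessary in the worst case (Theorem 3), as many as for an unstructured covariance matrix.

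\subsection{Outline and Notation}
Sec.\ \ref{PF} states the problem and reviews earlier work. Sec.\ \ref{alg} describes the estimator, with pseudocode in Algorithm \ref{alg1}. Sec.\ \ref{ThA} states the theorems and Sec.\ \ref{Ex} applies them to two examples. All proofs are in the appendices.

Throughout, $p\ge2$, and $C$ denotes a universal constant that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We write $\lambda_k(\bA)$ for the $k$th smallest eigenvalue, $\bm{e}_i$ for a coordinate vector, $\one$ for the vector of ones, and $\bA[\by]=\by^\top\bA\by$. Products, ratios, roots and logarithms of vectors are taken elementwise. So are $\le$ and $|\cdot|$ for vectors and matrices. We use two notions of relative error:
\begin{align*}
 \bA\approx_\beta\bB &\iff e^{-\beta}\bB\preceq\bA\preceq e^{\beta}\bB ,\\
 \bA\sim_\beta\bB &\iff e^{-\beta}\bB\le\bA\le e^{\beta}\bB .
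\end{align*}
The first compares quadratic forms, and may be restricted to a subspace. The second compares non-negative arrays element by element. An \emph{M-matrix} is a symmetric positive definite matrix with non-positive off-diagonal elements. Its inverse is elementwise non-negative.

\section{Problem Formulation and Related Work} \label{PF}

\subsection{Graphical Models and Graph Laplacians}
We observe $n$ independent samples from ${\cal N}(\bm{0},\bS)$, where $\bO=\bS^{-1}$ is an M-matrix. The edge weights are $W_{ij}=-\Omega_{ij}$ for $i\ne j$, with $W_{ii}=0$. The partial correlations are $W_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$. The Laplacian of the weights is $\bL=\diag(\bW\one)-\bW$.

The matrix $\bL$ is the one extracted in \cite{Tugnait2021}. In general its spectrum differs from that of $\bO$. A Laplacian that does represent $\bO$ is obtained from the positive vector $\bm{u}=\bS\one$. Since $\bO\bm{u}=\one$, comparison of coefficients gives
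\begin{equation} \label{ground}
 \bO[\by]=\sum_{j<k}W_{jk}u_ju_k\Big(\frac{y_j}{u_j}-\frac{y_k}{u_k}\Big)^2+\sum_j\frac{y_j^2}{u_j}\,.
\end{equation}
The difficulty is to estimate $\bm{u}$. Each $u_j$ is a sum of $p$ covariances, and it may be dominated by terms that are individually much smaller than the noise.

\subsection{Relative Accuracy Under Total Positivity}
Given $\eps,\tau\in(0,1)$, we seek a matrix $\tilde\bS$ and an M-matrix $\hat\bO$ with the following properties.
\begin{itemize}
\setlength{\itemindent}{0.15in}
\item[(P1)] For all $i,j$,
\[ |\tilde\Sigma_{ij}-\Sigma_{ij}|\le\eps\,\Sigma_{ij}+\tau\sqrt{\Sigma_{ii}\Sigma_{jj}}\,. \]
\item[(P2)] $\hat\bO$ has the same graph as $\bO$, and there is a diagonal $\bD\sim_{\eps/4}\bI$ such that $\bD\hat\bO\bD\approx_{\eps/2}\bO$.
\item[(P3)] $e^{-\eps}\le\lambda_k(\hat\bO)/\lambda_k(\bO)\le e^{\eps}$ for $k=1,\dots,p$.
\item[(P4)] For all $\alpha\ge0$,
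\[ \|(\hat\bO+\alpha\bI)^{-1}-(\bO+\alpha\bI)^{-1}\|\le2\eps\|(\bO+\alpha\bI)^{-1}\| . \]
\end{itemize}
The floor $\tau$ in (P1) may be any fixed negative power of $p$. The case $\alpha=0$ of (P4) is covariance estimation in operator norm. The cases $\alpha>0$ cover all Tikhonov smoothing filters at once.

\subsection{Related work and comparisons}
Operator-norm bounds for sparse precision matrices \cite{Ravikumar2011,Cai2016} give (P3) and (P4) when the condition number is bounded. The analyses of penalized likelihood under total positivity in \cite{Tugnait2021,Ying2023} also depend on eigenvalue bounds. Guarantees in Stein loss \cite{Soloff2020,Pavez2022} control an average over directions rather than each eigenvalue, and \cite{Soloff2020} shows that the sign-constrained maximum likelihood estimate can be badly biased for the top eigenvalue of $\bS$.

The graph itself can be recovered without a condition number bound \cite{Misra2020,Kelner2020}, and we use \cite{Kelner2020} as a first step. The closest estimation result known to us is that of Chen and Sanz-Alonso \cite{Chen2024}. For certain Gaussian processes observed at homogeneously scattered points of a cube of fixed dimension, they make $\|\hat\bO-\bO\|/\|\bO\|$ small with polylogarithmically many samples, and they prove a similar bound for a Cholesky factor. That loss does not control the small eigenvalues in relative terms. The spectral approximations of M-matrices in \cite{Jambulapati2018} and \cite{Echave2026} start from the exact inverse and from a fitted precision matrix, respectively. We know of no earlier result that gives any of (P1)--(P4) from $p^{o(1)}$ samples on general graphs without a condition number bound.

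Several ingredients are borrowed. The use of off-diagonal elements and a positive vector to determine an M-matrix to high relative accuracy comes from numerical linear algebra \cite{Alfa2002}. Gradual removal of a diagonal shift is a familiar device, used for instance in \cite{Jambulapati2018}. Geometric means of positive supersolutions appear in work on Hardy inequalities \cite{Keller2018}. Control of Hellinger-type distances between random walks by entropy follows \cite{Benjamini2015}. We also use ball growing \cite{Awerbuch1990,Linial1993} and the IMS localization formula \cite{Cycon1987}. Our recursion, which trades the size of a piece against its energy, is similar in spirit to the graph decomposition of \cite{Arora2015}.

\section{Multiscale Solution} \label{alg}

Let $\ell_0$ be a sufficiently large universal constant, and set
\begin{equation} \label{par1}
\begin{aligned}
 \ell&=\max\{\ell_0,\ln(p/(\eps\tau))\}, & \nu&=\ell^{2/3}(\ln\ell)^{1/3},\\
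 s&=e^{-\nu}, & \delta&=\eps e^{-330\nu},\\
 T&=\lceil10\ell/\nu\rceil, & H&=\lceil4\ell/\nu\rceil .
\end{aligned}
\end{equation}
Suppose for now that symmetric weights $\hat\bW\sim_\delta\bW$ are available, and let $\hat\bL$ be their Laplacian. Divide the data into $T+1$ equal batches, with sample covariances $\hat\bS_0,\dots,\hat\bS_T$. Rescale the variables, and $\hat\bW$ with them, so that $\hat\bS_0$ has unit diagonal. All matrices below refer to the rescaled variables.

\subsection{A Sequence of Positive Kernels}
Let $\bG=\bI+e^{-20\ell}\one\one^\top$, with columns $\bg_1,\dots,\bg_p$. This tiny perturbation of $\bI$ keeps the logarithms in our analysis bounded. Put $t_r=e^{6\ell}s^r$ and $c_r=1+s+\dots+s^r$, and define
\begin{equation} \label{Qseq}
\begin{aligned}
 \bQ_0&=t_0\,\bG(\bO+t_0\bI)^{-1}\bG,\\
 \bQ_{r+1}&=s\,\bG\big((1+s)\bI-\bQ_r\big)^{-1}\bG .
\end{aligned}
\end{equation}
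These matrices have positive elements, and $(\bI-\bQ_r)^{-1}$ is extremely close to
\[ \bK_r:=c_r\bI+t_r\bS \]
(Lemma 6). Since $t_0$ is large, $\bQ_0$ can be estimated from the edge weights alone. Since $t_T$ is small, the off-diagonal part of $\bQ_T$ is nearly that of $t_T\bS/c_T^2$. It remains to pass from an estimate of $\bQ_r$ to one of $\bQ_{r+1}$.

Substituting an estimate in (\ref{Qseq}) can multiply the relative error by $1/s=e^{\nu}$, which over $T$ rounds amounts to a power of $p$. We use a fresh batch in each round to reduce this factor to $e^{o(\nu)}$.

\subsection{Correcting One Element}
Let $\hQ$ be the current estimate of $\bQ=\bQ_r$, and put
\[ \bA=(1+s)\bI-\hQ,\qquad \bR=\bA^{-1},\qquad \bE=\bQ-\hQ . \]
Fix $i,j$, and let $\bm{a}=\bR\bg_i$, $\bm{b}=\bR\bg_j$ and $\bph=\sqrt{\bm{a}\bm{b}}$. To first order in the unknown $\bE$, the $(i,j)$ element of $\bQ_{r+1}/s$ is $\bg_i^\top\bR\bg_j+\bm{a}^\top\bE\bm{b}$. We will show that $\bm{a}^\top\bE\bm{b}$ may be replaced by $\bE[\bph]$. The task is thus to measure a quadratic form of the precision-like matrix $\bI-\bQ$ at a known positive vector.

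With $\bm{S}=c_r\bI+t_r\hat\bS_{r+1}$, we estimate $(\bI-\bQ)[\bps]$ by
\begin{equation} \label{Jdef}
 J(\bps)=\max\big\{2\bm{z}^\top\bps-\bm{S}[\bm{z}]:\ \bm{z}\in\mathrm{span}(\bps,\hQ\bps)\big\} .
\end{equation}
This requires inverting a matrix of order at most two. It is accurate if $\bps$ meets essentially one direction of very large variance, because the maximization then removes that direction. We therefore split $\bph$ into pieces of this kind.

\subsection{Splitting a Positive Vector} \label{split}
Let $M=\lfloor\log_2p\rfloor+1$. The \emph{children} of a nonzero vector $\bm{f}\ge\bm{0}$ are constructed in three steps.
\begin{itemize}
\item[(a)] Let $\bm{h}$ minimize $\bA[\bm{h}]$ subject to $\bm{h}\ge\bm{f}$. Set
\begin{gather*}
 \mu_y=h_y[\bA\bm{h}]_y,\qquad P_{jy}=\frac{R_{jy}\mu_y}{h_jh_y},\\
 d(j,k)^2=\sum_{y=1}^p\big(\sqrt{P_{jy}}-\sqrt{P_{ky}}\big)^2 .
\end{gather*}
Row $j$ of $\bm{P}$ is the law of the last position of a killed random walk started at $j$, and $d$ is the Hellinger pseudometric between these laws.
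\item[(b)] Cluster the nodes in phases, with $\rho=1/(2M)$. At the start of a phase let $U$ be the set of unclustered nodes. While $U\ne\emptyset$, pick $v\in U$, write $U_m=\{j\in U:d(v,j)\le m\rho\}$, and take the least integer $m\ge0$ with $|U_{m+1}|\le2|U_m|$. Declare $U_m$ a cluster and remove $U_{m+1}$ from $U$.
\item[(c)] For each cluster $Z$ put $\theta_Z(j)=\max\{0,1-2d(j,Z)/\rho\}$ and $\chi_Z(j)=\theta_Z(j)/(\sum_{Z'}\theta_{Z'}(j)^2)^{1/2}$. The children of $\bm{f}$ are the nonzero vectors among the $(f_j\chi_Z(j))_{j=1}^p$.
\end{itemize}
A child $\bps$ of $\bm{f}$ is \emph{terminal} if $\|\bps\|^2\ge s\|\bm{f}\|^2$. Starting from $\bph$, we split every non-terminal vector, for $H$ generations. With ${\cal T}$ the collection of all terminal vectors so obtained, the update is
\begin{equation} \label{update}
 \hat Q^{\rm new}_{ij}=s\Big(\bg_i^\top\bR\bg_j+\sum_{\bps\in{\cal T}}\big((\bI-\hQ)[\bps]-J(\bps)\big)\Big) .
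\end{equation}

\begin{algorithm}[t]
\caption{Relative-Error Estimation Under Total Positivity}
\label{alg1}
\begin{algorithmic}[1]
\REQUIRE Samples, weights $\hat\bW$, accuracies $\eps$ and $\tau$.
\STATE Form $T+1$ batches. Rescale so that $\hat\bS_0$ has unit diagonal.
\STATE $\hQ_0=t_0\bG(\hat\bL+t_0\bI)^{-1}\bG$.
\FOR{$r=0,\dots,T-1$}
\STATE Set $\hQ=\hQ_r$. Stop with failure unless $\hQ$ has positive elements and $\|\hQ\|\le1+s/2$.
\FOR{all $i\le j$}
\STATE Split $\bph=\sqrt{(\bR\bg_i)(\bR\bg_j)}$ as in Sec.\ \ref{split}.
\STATE Set $[\hQ_{r+1}]_{ij}=[\hQ_{r+1}]_{ji}$ by (\ref{update}).
\ENDFOR
\ENDFOR
\STATE Set $\tilde\Sigma_{ii}=1$, and $\tilde\Sigma_{ij}=c_T^2[\hQ_T]_{ij}/t_T$ for $i\ne j$.
\STATE Set $\hat{\bm{u}}=\tilde\bS\one$ and $\hat\bO=\diag\big((\one+\hat\bW\hat{\bm{u}})/\hat{\bm{u}}\big)-\hat\bW$.
\ENSURE $\tilde\bS$ and $\hat\bO$, returned to the original scale.
\end{algorithmic}
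\end{algorithm}

Algorithm \ref{alg1} collects the steps. Its last line builds $\hat\bO$ from the representation (\ref{ground}).

\section{Theoretical Analysis} \label{ThA}
We treat first the case of given weights (Theorem 1), then that of an unknown graph (Theorem 2), and finally the role of the rescaling $\bD$ (Theorem 3). Running times count operations on real numbers. Our assumptions are as follows.
\begin{itemize}
\setlength{\itemindent}{0.15in}
\item[(A1)] The samples are i.i.d.\ ${\cal N}(\bm{0},\bO^{-1})$, with $\bO\succ\bm{0}$ and $\Omega_{ij}\le0$ for $i\ne j$.
\item[(A2)] For a known $\kappa\in(0,1/2]$, every nonzero weight satisfies $W_{ij}\ge\kappa\sqrt{\Omega_{ii}\Omega_{jj}}$.
\end{itemize}

{\it Theorem 1 (Given weights)}: Assume (A1), let $\eps,\tau\in(0,1)$, and define $\ell,\nu,\delta$ by (\ref{par1}). Suppose that Algorithm \ref{alg1} receives a fixed symmetric $\hat\bW\sim_\delta\bW$ and
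\[ n\ge\eps^{-2}e^{C\nu} \]
samples. Then (P1)--(P4) hold with probability at least $1-e^{-2\ell}$. The running time is polynomial in $p$ and $n$. $\quad\bullet$

{\it Theorem 2 (Unknown graph)}: Assume (A1) and (A2), let $\eps,\tau\in(0,1)$, and define $\nu$ by (\ref{par1}). There is an estimator, computable in time polynomial in $p$ and $n$ from the samples and $\kappa,\eps,\tau$, that satisfies (P1)--(P4) with probability at least $1-1/p$ whenever
\begin{equation} \label{nmain}
 n\ge\frac{e^{C\nu}}{\kappa^2\eps^2}+\frac{C\ln(1/\kappa)\ln^2p}{\kappa^4}\,.\quad\bullet
\end{equation}

{\it Theorem 3 (The rescaling is necessary)}: Let $\bL$ be the Laplacian of any connected weighted graph on $p\ge3$ nodes, and let $\eps\in(0,1)$ and $\beta>0$. There is a finite family of M-matrices of the form $\bD(\bL+\alpha\bI)\bD$, with $0<\alpha\le\beta$ and diagonal $\bD\sim_\beta\bI$, with the following property. Any estimator that achieves $\hat\bO\approx_\eps\bO$ with probability at least $3/4$ for every $\bO$ in the family needs $n\ge p/(1200\,\eps^2)$. $\quad\bullet$

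{\it Remark 1}: Theorem 3 applies even if the graph is known and the weights are known to any prescribed positive relative error. For a chain with unit weights and small $\beta$, its family satisfies (A2) with $\kappa=1/3$. On this one class, approximation in the positive semi-definite order needs order $p$ samples, while the same approximation up to a $1\%$ rescaling of the variables needs $p^{o(1)}$.

{\it Remark 2}: The factor $\kappa^{-2}\eps^{-2}$ in (\ref{nmain}) is necessary for (P1). Let $\kappa\le1/4$, $\eps\le1/8$ and $\tau\le\eps\kappa$. An estimator satisfying (P1) distinguishes a single edge between unit-variance variables with correlation $\kappa$ from one with correlation $(1+8\eps)\kappa$. The Kullback--Leibler divergence between these models is ${\cal O}(\kappa^2\eps^2)$. Thus a small correlation is costly to learn when a weak edge causes it, whereas one that arises along paths of strong edges is not.

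\section{Examples} \label{Ex}
We give two analytical examples. The constants in (\ref{par1}) are too large for simulations to be informative.

\subsection{Shifted Laplacians}
The nonsingular synthetic models of \cite{Tugnait2021} have $\bO=\bL+\alpha\bI$, with edge weights in $[0.1,0.3]$ and $0<\alpha\le0.1$. If the maximum degree is $\Delta$, then (A2) holds with $\kappa=1/(3\Delta+1)$. For chains, and with high probability for Erd\H{o}s--R\'enyi graphs of constant mean degree, $\Delta={\cal O}(\ln p)$. For fixed $\eps$ and $\tau=p^{-c}$, the bound (\ref{nmain}) is then $p^{o(1)}$, however small $\alpha$ is.

Take $\alpha=p^{-2/3}$ on a graph of bounded degree. Since $\bS\one=\one/\alpha$, the average correlation is ${\cal O}(p^{-1/3})$, and a sample correlation needs order $p^{2/3}$ observations to resolve such a value. An additive bound $\|\hat\bO-\bO\|={\cal O}(n^{-1/2})$ says nothing about the relative error of $\lambda_1(\bO)=\alpha$ until $n$ is of order $p^{4/3}$.

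\subsection{Rescaled Variables}
Suppose that each variable in the preceding models is multiplied by an unknown positive gain. The precision matrix is then in general not diagonally dominant, and the Laplacian of its off-diagonal elements need not have the right spectrum. Standardizing the variables, as is done for the financial data in \cite{Tugnait2021}, has the same effect. Assumptions (A1) and (A2) are invariant under rescaling, so Theorem 2 applies with the same sample size.

\section{Conclusions}
For positive definite totally positive Gaussian models without weak edges, $p^{o(1)}$ samples determine the entire spectrum, and all correlations above any fixed negative power of $p$, to fixed relative accuracy. Neither a Laplacian constraint nor a bound on the condition number is needed. Approximation in the positive semi-definite order is possible at this sample size only up to a small rescaling of the variables. Our results allow $\bO$ to be arbitrarily close to singular, but they do not cover exactly singular models. We do not know whether the factor $e^{C\nu}$ can be replaced by a power of $\ell$.

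\appendices

\section{Proof of Theorem 1}
By (\ref{par1}), $p/(\eps\tau)\le e^\ell$ and $M\le2\ell$. We take $\ell_0$ so large that $330\nu\le\ell$, whence $\delta\ge e^{-2\ell}$. We also use without comment that, for $\ell\ge\ell_0$, numerical constants are smaller than $\ell$ and fixed powers of $\ell$ are smaller than $e^{\nu/2}$. Put $\gamma=\ell^{5H+2}$. Since $T+1\le12\ell/\nu$, $5H+2\le27\ell/\nu$ and $\nu^3=\ell^2\ln\ell$,
\begin{equation} \label{gain}
 \gamma\le e^{\nu},\qquad\gamma^{T+1}\le e^{324\nu} .
\end{equation}

Lemma 1 is the standard concentration bound for sample covariances \cite[Theorem 4.6.1]{Vershynin2018}, applied after whitening.

{\it Lemma 1}: Let $\beta\in(0,1]$ and $t\ge1$, and fix a subspace of dimension at most two. The sample covariance $\hat\bS$ of at least $Ct/\beta^2$ independent ${\cal N}(\bm{0},\bS)$ vectors satisfies $\hat\bS\approx_\beta\bS$ on that subspace with probability at least $1-2e^{-t}$. $\quad\bullet$

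\subsection{Geometric Means}
For positive vectors $\bm{a},\bm{b}$, put $\Delta_{kl}=(\sqrt{a_kb_l}-\sqrt{a_lb_k})^2$. Expanding both sides shows that, for every symmetric $\bY$,
\begin{equation} \label{picone}
 \bY\big[\sqrt{\bm{a}\bm{b}}\,\big]=\bm{a}^\top\bY\bm{b}-\sum_{k<l}Y_{kl}\Delta_{kl}\,.
\end{equation}

{\it Lemma 2}: Let $\bA$ be any M-matrix.
\begin{itemize}
\item[(a)] If $\bm{a}=\bA^{-1}\bg_i$ and $\bm{b}=\bA^{-1}\bg_j$, then
\[ \sum_{k<l}|A_{kl}|\Delta_{kl}\le\bA\big[\sqrt{\bm{a}\bm{b}}\,\big]\le11\ell\,\bg_i^\top\bA^{-1}\bg_j . \]
\item[(b)] Let $\beta\le1$, and let $\bA'\approx_\beta\bA$ be an M-matrix with $|A'_{kl}|\sim_\beta|A_{kl}|$ for all $k\ne l$. Then
\[ \bG(\bA')^{-1}\bG\sim_{44\ell\beta}\bG\bA^{-1}\bG .\quad\bullet \]
\end{itemize}

{\it Proof}. (a) Let $q=\bg_i^\top\bA^{-1}\bg_j=\bm{a}^\top\bA\bm{b}$ and $\bm{v}=\ln(\bm{a}/\bm{b})$. Each of $\bg_i,\bg_j$ is at most $1+e^{20\ell}$ times the other. As $\bA^{-1}\ge\bm{0}$, the same holds for $\bm{a},\bm{b}$, so $|v_k|\le20\ell+1$. The inequality
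\begin{equation} \label{sqrtlog}
 4(\sqrt x-\sqrt y)^2\le(x-y)(\ln x-\ln y),\qquad x,y>0,
\end{equation}
gives
\begin{align*}
 4\sum_{k<l}|A_{kl}|\Delta_{kl}
 &\le\sum_{k<l}|A_{kl}|(a_kb_l-a_lb_k)(v_k-v_l)\\
 &=\sum_kv_k\big(b_k[\bA\bm{a}]_k-a_k[\bA\bm{b}]_k\big)\\
 &\le2(20\ell+1)q .
\end{align*}
The last step holds because the terms $b_k[\bA\bm{a}]_k$ are non-negative and sum to $q$, and so are and do the terms $a_k[\bA\bm{b}]_k$. By (\ref{picone}), $\bA[\sqrt{\bm{a}\bm{b}}]=q+\sum_{k<l}|A_{kl}|\Delta_{kl}$, which proves (a).

(b) Put $\bY=\bA'-\bA$ and $\bA_t=\bA+t\bY$ for $0\le t\le1$. Each $\bA_t$ is an M-matrix, $|\bY[\by]|\le2\beta\bA_t[\by]$, and $|Y_{kl}|\le2\beta|[\bA_t]_{kl}|$ for $k\ne l$. The derivative of $q(t)=\bg_i^\top\bA_t^{-1}\bg_j$ is $-\bm{a}^\top\bY\bm{b}$, with $\bm{a},\bm{b}$ formed from $\bA_t$. By (\ref{picone}) and (a), $|q'(t)|\le44\ell\beta\,q(t)$. Integration proves (b). $\quad\blacksquare$

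\subsection{One Round}
In Lemmas 3--5, $\bQ$ and $\hQ$ are symmetric matrices with positive elements, and
\begin{equation} \label{hyp}
 \bB:=\bI-\bQ\succ\bm{0},\qquad\hQ\sim_\eta\bQ,\qquad\delta\le\eta\le s^5 .
\end{equation}
The matrices $\bA,\bR,\bE$ are as in Sec.\ \ref{alg}. By the Perron--Frobenius theorem, $\|\bQ\|<1$ and $\|\hQ\|\le e^\eta\le1+s/2$. It follows that
\begin{equation} \label{basic}
\begin{gathered}
 |\bE|\le2\eta\bQ,\qquad|\bE|\le2\eta\hQ,\qquad\|\bE\|\le2\eta,\\
 (s/2)\bI\preceq\bA\preceq3\bI,\qquad\bB=\bA-s\bI-\bE\preceq\bA .
\end{gathered}
\end{equation}
The Neumann series shows that $\bR$ has positive elements.

{\it Lemma 3}: The children $\bps$ of a nonzero $\bm{f}\ge\bm{0}$ have the following properties.
\begin{itemize}
\item[(a)] $\sum_{\bps}\psi_j^2=f_j^2$ for each $j$, with at most $M$ nonzero terms.
\item[(b)] $\sum_{\bps}\bA[\bps]\le\ell^5\bA[\bm{f}]$.
\item[(c)] $\bps\bps^\top\le24\|\bm{f}\|^2\bR^2$ elementwise, where $\bR^2$ is the matrix square. $\quad\bullet$
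\end{itemize}

{\it Proof}. The optimality conditions for $\bm{h}$ give $\bA\bm{h}\ge\bm{0}$. Since $\bm{h}\ne\bm{0}$, the vector $\bm{h}=\bR(\bA\bm{h})$ is strictly positive. Moreover
\begin{equation} \label{mu}
 0\le\mu_y\le2h_y^2,\qquad\sum_y\mu_y=\bA[\bm{h}]\le\bA[\bm{f}]\le3\|\bm{f}\|^2 .
\end{equation}
Let $\bL_h$ be the Laplacian with weights $w_{jk}=\hat Q_{jk}h_jh_k$. Then $\diag(\bm{h})\bA\diag(\bm{h})=\bL_h+\diag(\bm{\mu})$, and therefore
\[ (\bL_h+\diag(\bm{\mu}))\bm{P}=\diag(\bm{\mu}) . \]
In particular $\bm{P}\one=\one$, so the rows of $\bm{P}$ are probability vectors. Column $y$ of $\bm{P}$ is positive if $\mu_y>0$ and is zero otherwise. For a positive column $\bm{P}_y$, (\ref{sqrtlog}) gives
\begin{multline*}
 4\sum_{j<k}w_{jk}\big(\sqrt{P_{jy}}-\sqrt{P_{ky}}\big)^2\le(\ln\bm{P}_y)^\top\bL_h\bm{P}_y\\
 =\mu_y\ln P_{yy}-\sum_j\mu_jP_{jy}\ln P_{jy}\,.
\end{multline*}
Sum over $y$. Since $P_{yy}\le1$ and each row has entropy at most $\ln p$,
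\begin{equation} \label{entropy}
 \sum_{j<k}w_{jk}\,d(j,k)^2\le\tfrac14\bA[\bm{f}]\ln p .
\end{equation}

Next consider the clustering. The minimality of $m$ forces $2^m\le|U_m|\le p$, so $m\le M-1$. Each phase clusters at least half of the remaining nodes, so there are at most $M$ phases. Clusters from the same phase are more than $\rho$ apart. Hence at most $M$ of the numbers $\theta_Z(j)$ are nonzero for each $j$, and at least one of them equals $1$. This proves (a). The support of each $\theta_Z$ has $d$-diameter at most $(2M-1)\rho\le1$.

Regard $\bm{\theta}(j)$ and $\bm{\chi}(j)$ as vectors indexed by the clusters. As $\|\bm{\theta}(j)\|\ge1$, the vector $\bm{\chi}(j)$ is the projection of $\bm{\theta}(j)$ on the unit ball. Projection does not increase distances, so
\[ \|\bm{\chi}(j)-\bm{\chi}(k)\|^2\le2M\big(2d(j,k)/\rho\big)^2=32M^3d(j,k)^2 . \]
Direct expansion gives the localization formula
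\[ \sum_{\bps}\bA[\bps]=\bA[\bm{f}]+\sum_{j<k}\hat Q_{jk}f_jf_k\|\bm{\chi}(j)-\bm{\chi}(k)\|^2 . \]
By $\bm{f}\le\bm{h}$ and (\ref{entropy}), the right side is at most $(1+8M^3\ln p)\bA[\bm{f}]\le\ell^5\bA[\bm{f}]$. This proves (b).

Finally let $j,k$ lie in the support of one child. Then $d(j,k)\le1$, and the Cauchy--Schwarz inequality gives
\[ \frac14\le\Big(\sum_y\sqrt{P_{jy}P_{ky}}\Big)^2\le\frac{[\bR^2]_{jk}}{h_jh_k}\sum_y\frac{\mu_y^2}{h_y^2}\,. \]
By (\ref{mu}) the last sum is at most $6\|\bm{f}\|^2$. Since $\psi_j\psi_k\le h_jh_k$, (c) follows. $\quad\blacksquare$

The next lemma is the reason that no condition number appears. For a terminal vector, the bias of (\ref{Jdef}) is of second order in $\eta$, however large $\|\bB^{-1}\|$ may be.

{\it Lemma 4}: Let $\bps$ be terminal, and suppose that $\bm{S}\approx_{2\delta}\bB^{-1}$ on $\mathrm{span}(\bps,\hQ\bps)$. Then
\[ |J(\bps)-\bB[\bps]|\le4\delta\bA[\bps]+44^2\eta^2s^{-4}\|\bps\|^2 .\quad\bullet \]

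{\it Proof}. Take any $\by$ with $\bps^\top\by=0$ and $\bB[\by]\le1$, and let $\by_+,\by_-$ be its positive and negative parts. We first bound $\bps^\top|\by|$.

Let $\sigma=s/2$ and $\bm{N}=(\bB+\sigma\bI)^{-1}$. Since $e^\eta(1+\sigma)\le1+s$, comparison of Neumann series gives $\bR\le\bm{N}$. The matrix $\bY=\bI-\sigma^2\bm{N}^2$ satisfies $\bm{0}\preceq\bY\preceq(2/\sigma)\bB$, because $0\le1-\sigma^2/(\lambda+\sigma)^2\le2\lambda/\sigma$ for $\lambda\ge0$. Therefore
\[ 4\sigma^2\,\by_+^\top\bm{N}^2\by_-=\bY[\by]-\bY[|\by|]\le2/\sigma , \]
and $\by_+^\top\bR^2\by_-\le4s^{-3}$. Now $\bps^\top\by_+=\bps^\top\by_-$. By Lemma 3(c) and the definition of a terminal vector,
\[ (\bps^\top|\by|)^2=4\,\by_+^\top\bps\bps^\top\by_-\le384\,s^{-4}\|\bps\|^2 . \]
The off-diagonal elements of $\bB$ are negative, so $\bB[|\by|]\le\bB[\by]\le1$. Hence $|\bps^\top\bB|\by||\le\bB[\bps]^{1/2}\le2\|\bps\|$, and
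\begin{align}
 |\bps^\top\bE\by|&\le2\eta\,\bps^\top\bQ|\by|=2\eta\big(\bps^\top|\by|-\bps^\top\bB|\by|\big)\nonumber\\
 &\le44\,\eta s^{-2}\|\bps\| . \label{rankone}
\end{align}

By the duality between distance to a subspace and its annihilator,
\[ \min_{c\in\mathbb{R}}\bB^{-1}[\bE\bps-c\bps]=\max_{\bps^\top\by=0,\ \bB[\by]\le1}(\bps^\top\bE\by)^2 . \]
Let $J_0$ be the value of (\ref{Jdef}) with $\bB^{-1}$ in place of $\bm{S}$. We have
\[ 2\bm{z}^\top\bps-\bB^{-1}[\bm{z}]=\bB[\bps]-\bB^{-1}[\bm{z}-\bB\bps] . \]
The admissible choice $\bm{z}=(1-c)\bps-\hQ\bps$ gives $\bm{z}-\bB\bps=\bE\bps-c\bps$. Thus, by (\ref{rankone}),
\[ 0\le\bB[\bps]-J_0\le44^2\eta^2s^{-4}\|\bps\|^2 . \]
The value of (\ref{Jdef}) decreases as $\bm{S}$ increases, and it is homogeneous of degree $-1$ in $\bm{S}$. Hence $J(\bps)\sim_{2\delta}J_0$, and $|J(\bps)-J_0|\le4\delta\bB[\bps]\le4\delta\bA[\bps]$. $\quad\blacksquare$

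{\it Lemma 5}: Suppose that $\bm{S}\approx_{2\delta}\bB^{-1}$ on every subspace used in the round. Then
\[ \hQ^{\rm new}\sim_{\gamma\eta}s\,\bG(\bB+s\bI)^{-1}\bG .\quad\bullet \]

{\it Proof}. Fix $i,j$, and let $\bm{a},\bm{b},\bph$ be as in Sec.\ \ref{alg}.

{\it Step 1: estimating $\bE[\bph]$.} Let ${\cal U}$ be the collection of non-terminal vectors of generation $H$. The leaves of the recursion are ${\cal L}={\cal T}\cup{\cal U}$. Iteration of Lemma 3 gives
\[ \sum_{\bps\in{\cal L}}\psi_k^2=\varphi_k^2,\qquad\sum_{\bps\in{\cal L}}\bA[\bps]\le\ell^{5H}\bA[\bph] . \]
Each node lies in the supports of at most $M^H$ leaves, so $|{\cal L}|\le pM^H$. Each $\bps\in{\cal U}$ has $\|\bps\|^2\le s^H\|\bph\|^2$. Since $p(Ms)^H\le e^{\ell-\nu H/2}\le s$, we obtain from (\ref{basic})
\begin{equation} \label{e1}
 \sum_{\bps\in{\cal U}}|\bE[\bps]|\le2\eta s\|\bph\|^2\le4\eta\bA[\bph] .
\end{equation}
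The numbers $\xi_{kl}=\varphi_k\varphi_l-\sum_{\bps\in{\cal L}}\psi_k\psi_l$ are non-negative by the Cauchy--Schwarz inequality, and $\xi_{kk}=0$. Therefore
\begin{align}
 \Big|\bE[\bph]-\sum_{\bps\in{\cal L}}\bE[\bps]\Big|&\le2\eta\sum_{k,l}\hat Q_{kl}\xi_{kl}\nonumber\\
 &=2\eta\Big(\sum_{\bps\in{\cal L}}\bA[\bps]-\bA[\bph]\Big)\nonumber\\
 &\le2\eta\ell^{5H}\bA[\bph] . \label{e2}
\end{align}
Lemma 4, with $\|\bph\|^2\le2\bA[\bph]/s$ and $\delta\le\eta\le s^5$, gives
\begin{equation} \label{e3}
 \sum_{\bps\in{\cal T}}|J(\bps)-\bB[\bps]|\le(4\ell^{5H}+2\cdot44^2)\,\eta\bA[\bph] .
\end{equation}
Let $\hat e$ denote the sum over ${\cal T}$ in (\ref{update}). Since $\bE[\bps]=(\bI-\hQ)[\bps]-\bB[\bps]$, the bounds (\ref{e1})--(\ref{e3}) yield
\begin{equation} \label{e4}
 |\hat e-\bE[\bph]|\le7\ell^{5H}\eta\,\bA[\bph] .
\end{equation}

{\it Step 2: linearization.} Put $q_m=\bg_i^\top\bR(\hQ\bR)^m\bg_j\ge0$. By (\ref{basic}), $\bA-s^2\hQ\approx_{8s}\bA$, and the off-diagonal elements of these two matrices differ by the factor $1+s^2$. Lemma 2(b) gives
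\[ \sum_{m\ge0}s^{2m}q_m=\bg_i^\top(\bA-s^2\hQ)^{-1}\bg_j\le e^{352\ell s}q_0\le2q_0 . \]
The quantity to be estimated is
\[ q^*=\bg_i^\top(\bB+s\bI)^{-1}\bg_j=\sum_{m\ge0}\bg_i^\top\bR(\bE\bR)^m\bg_j . \]
Its $m$th term is at most $(2\eta)^mq_m$ in absolute value. Hence $|q^*-q_0|\le4\eta s^{-2}q_0\le q_0/2$, and
\begin{equation} \label{e5}
 |q^*-q_0-\bm{a}^\top\bE\bm{b}|\le8\eta^2s^{-4}q_0\le\eta q_0 .
\end{equation}

{\it Step 3: conclusion.} By (\ref{picone}), (\ref{basic}) and Lemma 2(a),
\[ |\bm{a}^\top\bE\bm{b}-\bE[\bph]|\le22\ell\eta q_0,\qquad\bA[\bph]\le11\ell q_0 . \]
Together with (\ref{e4}) and (\ref{e5}), this gives
\[ |q_0+\hat e-q^*|\le100\,\ell^{5H+1}\eta q_0\le\tfrac12\gamma\eta\,q^* . \]
As $\gamma\eta\le1$, we conclude that $q_0+\hat e\sim_{\gamma\eta}q^*$. $\quad\blacksquare$

\subsection{Initialization and Completion of the Proof}

{\it Lemma 6}: Suppose that $\hat\bS_0\approx_\delta\bS$ on every coordinate plane. Then, for the rescaled variables:
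\begin{itemize}
\item[(a)] For $0\le r\le T$, the matrix $\bQ_r$ is well defined, has positive elements, and satisfies $\bI-\bQ_r\approx_{e^{-10\ell}}\bK_r^{-1}$.
\item[(b)] $\hQ_0\sim_{\gamma\delta}\bQ_0$. $\quad\bullet$
\end{itemize}

{\it Proof}. The hypothesis is unaffected by rescaling. It gives $\Sigma_{jj}\sim_\delta1$, so $\|\bS\|\le2p$ and $\bm{u}=\bS\one\ge\one/2$.

(a) Write $\bQ_r=\bG\bY_r\bG$ according to (\ref{Qseq}). Then $\bI-\bY_0=\bK_0^{-1}$ and, as long as $\bI-\bQ_r\succ\bm{0}$,
\[ (\bI-\bY_{r+1})^{-1}=\bI+s(\bI-\bQ_r)^{-1},\quad\bK_{r+1}=\bI+s\bK_r . \]
Let $\beta=e^{-11\ell}$. Suppose inductively that $\bY_r$ is the inverse of an M-matrix and that $\bI-\bY_r\approx_{r\beta}\bK_r^{-1}$. Then $\bQ_r$ has positive elements and $\|\bY_r\|\le1$, so
\[ \|\bQ_r-\bY_r\|\le3pe^{-20\ell}\le3e^{-19\ell} . \]
Also $\|\bK_r\|\le4e^{7\ell}$, so $\lambda_1(\bI-\bY_r)\ge e^{-7\ell}/8$. Hence $\bI-\bQ_r\approx_\beta\bI-\bY_r$, and $\bI-\bQ_r\approx_{(r+1)\beta}\bK_r^{-1}$. In particular $\bI-\bQ_r$ is an M-matrix, and the two displayed identities give the induction hypothesis for $r+1$. Finally, $(T+1)\beta\le e^{-10\ell}$.

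(b) For an edge $\{j,k\}$ let $\omega=\sqrt{u_k/u_j}$ and $\bm{z}_{jk}=\omega\bm{e}_j-\omega^{-1}\bm{e}_k$. By (\ref{ground}),
\[ \bO=\sum_{j<k}W_{jk}\bm{z}_{jk}\bm{z}_{jk}^\top+\diag(\one/\bm{u}) . \]
Thus $W_{jk}\bm{z}_{jk}\bm{z}_{jk}^\top\preceq\bO$, that is, $W_{jk}\bS[\bm{z}_{jk}]\le1$. As $\hat\bS_0\succeq\bm{0}$ has unit diagonal,
\[ \|\bm{z}_{jk}-(\bm{e}_j-\bm{e}_k)\|^2\le(\omega-\omega^{-1})^2\le\hat\bS_0[\bm{z}_{jk}]\le2/W_{jk} . \]
Write both $(\bO+t_0\bI)[\by]$ and $(\bL+t_0\bI)[\by]$ as sums of squares. The triangle inequality then gives
\begin{multline*}
 \Big(\sqrt{(\bO+t_0\bI)[\by]}-\sqrt{(\bL+t_0\bI)[\by]}\Big)^2\\
 \le2\sum_{j<k}(y_j^2+y_k^2)+\sum_j\frac{y_j^2}{u_j}\le2p\|\by\|^2 .
\end{multline*}
Since $\sqrt{2p/t_0}\le\delta/4$, we get $\bL+t_0\bI\approx_\delta\bO+t_0\bI$. Also $\hat\bW\sim_\delta\bW$ implies $\hat\bL\approx_\delta\bL$. Lemma 2(b), applied to $\hat\bL+t_0\bI\approx_{2\delta}\bO+t_0\bI$, gives $\hQ_0\sim_{88\ell\delta}\bQ_0$. $\quad\blacksquare$

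{\it Proof of Theorem 1}. With $C$ large enough in the statement, each batch has enough samples for Lemma 1 with $\beta=\delta$ and $t=7\ell$. The subspaces used with $\hat\bS_{r+1}$ depend only on earlier batches, so the lemma applies to them conditionally. Including the coordinate planes for $\hat\bS_0$, there are at most $p^2+Tp^3M^H\le e^{4\ell}$ subspaces. With probability at least $1-e^{-2\ell}$, the conclusion of Lemma 1 therefore holds for all of them. We work on this event.

Put $\eta_r=\gamma^{r+1}\delta$. By (\ref{gain}), $\delta\le\eta_r\le\eps s^6$ for $r\le T$. Lemma 6(b) gives $\hQ_0\sim_{\eta_0}\bQ_0$. If $\hQ_r\sim_{\eta_r}\bQ_r$, then (\ref{hyp}) holds by Lemma 6(a), and on each subspace used in that round
\[ \bm{S}\approx_\delta\bK_r\approx_\delta(\bI-\bQ_r)^{-1} . \]
Lemma 5 gives $\hQ_{r+1}\sim_{\eta_{r+1}}\bQ_{r+1}$. Hence the algorithm does not stop early, and $\hQ_T\sim_{\eps s^6}\bQ_T$.

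We have $e^{-5\ell}\le t_T\le e^{-4\ell}$, $1\le c_T\le2$ and
\[ \big\|\bK_T^{-1}-\bI/c_T+t_T\bS/c_T^2\big\|\le t_T^2\|\bS\|^2/c_T^3 . \]
By Lemma 6(a), $\|\bI-\bQ_T-\bK_T^{-1}\|\le2e^{-10\ell}$. Thus for $i\ne j$,
\[ \big|c_T^2[\bQ_T]_{ij}/t_T-\Sigma_{ij}\big|\le4p^2t_T+8e^{-10\ell}/t_T\le5e^{-2\ell} . \]
Together with $\Sigma_{ii}\sim_\delta1$, this yields for all $i,j$
\begin{equation} \label{final}
 |\tilde\Sigma_{ij}-\Sigma_{ij}|\le2\eps s^6\Sigma_{ij}+10e^{-2\ell} .
\end{equation}
Since $\tau\ge e^{-\ell}$, (P1) follows.

Sum (\ref{final}) over $j$. As $pe^{-\ell}\le\eps$ and $u_i\ge1/2$, we obtain $\hat{\bm{u}}\sim_{\eps/10}\bm{u}$. By construction $\hat\bO\hat{\bm{u}}=\one$, so (\ref{ground}) also holds for $\hat\bO,\hat\bW,\hat{\bm{u}}$. With $\bD=\diag(\hat{\bm{u}}/\bm{u})$ it reads
\[ \hat\bO[\bD\by]=\sum_{j<k}\hat W_{jk}\hat u_j\hat u_k\Big(\frac{y_j}{u_j}-\frac{y_k}{u_k}\Big)^2+\sum_j\frac{\hat u_j}{u_j}\,\frac{y_j^2}{u_j}\,. \]
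Termwise comparison with (\ref{ground}) shows that $\hat\bO$ is an M-matrix and proves (P2). Both (P1) and (P2) are preserved when the variables are returned to their original scale.

In that scale, (P2) and the Courant--Fischer theorem give (P3), because congruence by $\bD$ changes each eigenvalue by a factor of at most $e^{\eps/2}$. For (P4), note that $\bD(\hat\bO+\alpha\bI)\bD\approx_{\eps/2}\bO+\alpha\bI$. Let $\bY'$ and $\bY$ be the inverses of the left and right sides. Then $(\hat\bO+\alpha\bI)^{-1}=\bD\bY'\bD$, and
\begin{align*}
 \|\bD\bY'\bD-\bY\|&\le(e^{\eps/2}-1)\big(\|\bY'\|+\|\bY\|\big)\\
 &\le(e^\eps-1)\|\bY\|\le2\eps\|\bY\| .
\end{align*}

The algorithm performs at most $THp^3M^H\le p^3e^{C\nu}$ splits. Step (a) of a split is a linear complementarity problem with an M-matrix, which can be solved exactly by at most $p$ linear systems \cite{Chandrasekaran1970}. The remaining steps are explicit, so the running time is polynomial in $p$ and $n$. $\quad\blacksquare$

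\section{Proof of Theorem 2}
The matrix of partial correlations, with zero diagonal, is elementwise non-negative. Its largest eigenvalue is below one because $\bO\succ\bm{0}$, so its norm is below one. Each of its rows then has squared norm below one. By (A2), the maximum degree $\Delta$ is at most $\kappa^{-2}$.

We use the following result of Kelner, Koehler, Meka and Moitra \cite[Theorem 1]{Kelner2020}. Under (A1) and (A2), their polynomial-time greedy algorithm with pruning returns the true graph with high probability from $C\Delta\kappa^{-2}\ln(1/\kappa)\ln p$ samples. A majority vote over $C\ln p$ independent runs makes the failure probability at most $1/(3p)$. This accounts for the second term of (\ref{nmain}).

Given the graph, take $m$ fresh samples. For an edge $\{i,j\}$ let $V$ be the set of nodes other than $i,j$ that are adjacent to $i$ or to $j$, so that $|V|\le2\kappa^{-2}$. By the Markov property, the conditional covariance of $(x_i,x_j)$ given $\bm{x}_V$ is the inverse of the $2\times2$ block $\bO_{\{i,j\}}$ of $\bO$. Regress $(x_i,x_j)$ on $\bm{x}_V$ by least squares. The matrix of residual cross-products, divided by $m-|V|$, has the law of a sample covariance of $m-|V|$ independent draws from ${\cal N}(\bm{0},\bO_{\{i,j\}}^{-1})$. Let $-\hat W_{ij}$ be the off-diagonal element of its inverse, and set $\hat W_{ij}=0$ for non-edges.

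Take $m=\lceil C\ell/(\kappa\delta)^2\rceil$. By Lemma 1 and a union bound, with probability at least $1-1/(3p)$ each of these inverses is $\approx_{\kappa\delta/4}\bO_{\{i,j\}}$. Then
\[ |\hat W_{ij}-W_{ij}|\le\tfrac12\kappa\delta\sqrt{\Omega_{ii}\Omega_{jj}}\le\tfrac12\delta W_{ij} , \]
so $\hat\bW\sim_\delta\bW$. Apply Theorem 1 to a third independent set of samples, conditionally on $\hat\bW$. The last two stages together use at most $\kappa^{-2}\eps^{-2}e^{C\nu}$ samples, and the three failure probabilities sum to at most $1/p$. $\quad\blacksquare$

\section{Proof of Theorem 3}
Let $\bm{v}=\one/\sqrt p$. Choose a maximal $4\eps$-separated subset ${\cal Z}$ of the ball of radius $8\eps$ in the subspace orthogonal to $\bm{v}$. Comparison of volumes gives $|{\cal Z}|\ge2^{p-1}$. With $\bL^\dagger$ the pseudo-inverse and $\bL_\alpha=\bL+\alpha\bI$, define for $\bm{z}\in{\cal Z}$
\[ \bD_z=\bI+\sqrt{p\alpha}\,\diag\big((\bL^\dagger)^{1/2}\bm{z}\big),\quad\bO_z=\bD_z^{-1}\bL_\alpha\bD_z^{-1} . \]
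For small $\alpha$ these matrices have the required form.

Under $\bO_z$, the vector $\bL_\alpha^{1/2}\bm{x}$ has covariance $\bY_z\bY_z^\top$, where $\bY_z=\bL_\alpha^{1/2}\bD_z\bL_\alpha^{-1/2}$. The graph is connected, so $\sqrt\alpha\,\bL_\alpha^{-1/2}\to\bm{v}\bm{v}^\top$ as $\alpha\to0$. It follows that $\bY_z\to\bI+\bm{z}\bm{v}^\top$, and for distinct $\bm{z},\bm{z}'\in{\cal Z}$,
\[ \bm{N}:=\bY_{z'}^{-1}\bY_z\to\bI+(\bm{z}-\bm{z}')\bm{v}^\top . \]
The Kullback--Leibler divergence between the two models is $\frac12(\mathrm{tr}(\bm{N}\bm{N}^\top)-p)-\ln\det\bm{N}$. It tends to $\frac12\|\bm{z}-\bm{z}'\|^2\le128\eps^2$. With $t=\|\bm{z}-\bm{z}'\|\ge4\eps$, we also have
\[ \|\bm{N}\|\to\tfrac12\big(t+\sqrt{t^2+4}\big)\ge1+2\eps>e^\eps . \]
Fix $\alpha$ so small that, for all pairs, the divergence is at most $129\eps^2$ and $\|\bm{N}\|>e^\eps$.

The number $\|\bm{N}\|^2$ is the largest eigenvalue of $\bO_{z'}\bO_z^{-1}$. Hence $\bO_z\approx_{2\eps}\bO_{z'}$ fails for every pair, and an estimate with $\hat\bO\approx_\eps\bO_z$ identifies $\bm{z}$. Fano's inequality, for $\bm{z}$ uniform on ${\cal Z}$, gives
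\[ 129\,n\eps^2+\ln2\ge\tfrac34(p-1)\ln2 . \]
For $p\ge3$ this implies $n\ge p\ln2/(774\,\eps^2)\ge p/(1200\,\eps^2)$. $\quad\blacksquare$

\end{document}
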